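# What Is a Survival Curve Worth Beyond Its Area? Sharp Limits on Borrowing Censored External Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

External controls for a survival trial may be assumed to share the conditional survival curve of the trial controls, or only its area, the restricted mean survival time. We determine how much precision the stronger assumption can buy. Suppose there are $K$ control sources, each with probability at least $\gamma$ of remaining uncensored to the horizon. The ratio of the two semiparametric variance bounds is then at least the harmonic mean of $1,\gamma^{1/K},\ldots,\gamma^{(K-1)/K}$ divided by their arithmetic mean, and this constant is sharp. For $\gamma=1/2$, equality of entire curves saves less than 4% of the variance, whatever the number and sizes of the sources.

We also find the sharp range of the bias of efficient hazard pooling when only the areas agree. For $\gamma=1/2$, it can reach 17% of the restricted mean time lost with one external source, and 38% with many. The same upward bias can occur when every external source has better survival than the trial controls. For such one-sided drift, we derive the local power envelope and attain it with monotone weights.

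## 1 Introduction

A trial with a small control arm can gain precision from controls observed in other studies. The analyst must then state what those patients have in common with the trial controls. For a survival endpoint, one may assert that the conditional survival curves agree at every time. When the estimand is a difference in restricted mean survival time (RMST), it is enough to assert that the areas under the curves agree.

Both assertions appear in Gao et al. (2024). Their efficiency theory assumes equal curves, whereas their screen for outcome drift compares conditional RMSTs. This raises a question: how much precision depends on the part of the assumption that the screen does not examine, and how much bias can enter through it?

Without censoring, the additional assumption buys nothing. With different censoring across sources, it allows early hazards to be learned mainly from one source and late hazards from another. We show that the resulting gain has an explicit sharp bound, which is of second order in the amount of differential censoring. The possible bias is of first order.

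## 2 Related Work

**Borrowing under shared functionals.** Li et al. (2023) derived the efficiency bound for external controls with a common conditional mean. Xu et al. (2026) treat general conditional functionals, while Li and Luedtke (2023) treat shared conditional distributions. In parametric meta-analysis, Lin and Zeng (2010) showed that combining study estimates is efficient when nuisance parameters are study-specific, and can lose information when they are shared. In our problem, the shared nuisance is the shape of the survival curve.

**Borrowing with censored outcomes.** Liu et al. (2025) obtained the efficient influence function under a common conditional survival curve. It pools the risk sets of all sources. They also proposed a federated average of source-specific estimates. Su et al. (2025) studied shared hazards with competing risks. To our knowledge, no sharp bound is available for the gap between pooling and averaging.

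Our bias analysis is related to bounds under dependent censoring (Slud and Rubinstein, 1983), because ignoring the source label can make censoring dependent. It is also known that postponing an observed death can lower a Kaplan–Meier curve (Oakes, 1993).

**Our contributions.** We give the sharp ratio of the two efficiency bounds for every number of sources (Theorem 1). The proof rests on a reverse Minkowski inequality for monotone functions, whose constant is strictly better than the one supplied by Kantorovich's inequality. We then give sharp global bounds on the bias of hazard pooling (Theorem 2). One censoring design is extremal for both problems.

We also obtain the optimal test under stochastically ordered drift (Theorem 3) and estimators attaining the relevant bounds (Theorem 4). These use the standard methods of projection onto a tangent cone (see van der Vaart, 1998, Chapter 25) and cross-fitting (Chernozhukov et al., 2018).

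## 3 Methodology

### 3.1 Notation, Assumptions and Efficiency Bounds

We observe $N$ independent copies of $(X,J,Y,\Delta)$. Here $X$ contains baseline covariates, $Y=\min(T,C)$, and $\Delta=\mathbf 1(T\le C)$. The label $J=*$ denotes the treated arm, $J=1$ the trial controls, and $J=2,\ldots,K$ the external sources, where $K\ge2$. Put
$$
R=\mathbf 1(J\in\{*,1\}),\quad \pi_j(x)=P(J=j\mid X=x),\quad \pi_R=\pi_*+\pi_1,\quad q=\frac{\pi_R}{P(R=1)}.
$$

Given $X=x$ and $J=j$, let $S_j=1-F_j$, $\lambda_j$ and $\Lambda_j$ be the survival function, hazard and cumulative hazard of $T$. Let $G_j(t)=P(C\ge t\mid X=x,J=j)$. We usually suppress $x$. Unless otherwise indicated, time integrals run over $[0,\tau]$ and sums over $j=1,\ldots,K$. Define
$$
h_j(u)=\int_u^\tau S_j(t)\,dt,\qquad m_j=h_j(0),\qquad a_j=\pi_jG_j,\qquad a=\sum_j a_j,\qquad p_j=\frac{a_j}{a}.
$$
The estimand is $\theta=E\{q(m_*-m_1)\}$. Under randomization, it is the causal RMST difference in the trial population.

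**Assumption 1 (Independent censoring and positivity).** We have $T\perp C\mid X,J$. For some $c>0$, which may depend on the law, every group satisfies $\pi_j\ge c$, $G_j(\tau)\ge c$, and $c\le\lambda_j\le1/c$ on $[0,\tau]$.

**Assumption 2 (Differential censoring).** For some $\gamma\in(0,1)$, the control censoring curves factor on $[0,\tau]$ as $G_j=G_\circ H_j$. The factor $G_\circ$ is common to the sources, and each $H_j$ is nonincreasing in time with values in $[\gamma,1]$.

Assumption 2 holds with $G_\circ=1$ whenever $G_j(\tau)\ge\gamma$ for all control sources. The common factor means that censoring shared by all sources does not count against $\gamma$. We impose both assumptions on the underlying law throughout.

We compare three models, with restrictions holding for almost every $x$ and all $j=2,\ldots,K$:
$$
\begin{aligned}
\mathcal M_{\rm curve}&:\ S_j=S_1\text{ on }[0,\tau],\\
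\mathcal M_{\rm area}&:\ m_j=m_1,\\
\mathcal M_{\rm ord}&:\ S_j\ge S_1\text{ on }[0,\tau].
\end{aligned}
$$
For $K=2$, the first is Assumption 3 of Gao et al. (2024). The second says that their bias parameter vanishes.

Let $M_j(t)=\mathbf 1(J=j)\{\Delta\mathbf 1(Y\le t)-\Lambda_j(t\wedge Y)\}$. We use the following submodels, called *paths*. Choose a bounded, mean-zero $s(X,J)$ and bounded functions $g_j(u,x)$. Multiply the density of $(X,J)$ by $1+\epsilon s$, keep the censoring laws fixed, and set
$$
S_{j,\epsilon}(t)=S_j(t)\Big\{1-\epsilon\int_0^{t\wedge\tau}g_j\,d\Lambda_j\Big\}. \tag{1}
$$
The score is $\sigma=s+\int g_*\,dM_*+\sum_j\int g_j\,dM_j$.

At a law in $\mathcal M_{\rm curve}$, write $S,\Lambda,h$ for the common control quantities. For bounded functions $k=(k_1,\ldots,k_K)$ of $(u,x)$ with $\sum_jk_j=h$, define
$$
\psi_*=\frac{R(m_*-m_1-\theta)}{P(R=1)}-q\int\frac{h_*\,dM_*}{a_*S_*},
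\qquad
\psi_k=\psi_*+q\sum_j\int\frac{k_j\,dM_j}{a_jS}.
$$
Thus $k_j(u)/h(u)$ is the weight given to the hazard of source $j$ at time $u$. With $V_*=E\psi_*^2$, we have
$$
E\psi_k^2=V_*+E\{q^2Q_X(k)\},\qquad Q_x(k)=\int\sum_j\frac{k_j^2}{a_j}\,\frac{d\Lambda}{S}. \tag{2}
$$

**Lemma 1.** *Let $P\in\mathcal M_{\rm curve}$. Put $d\mu=h^2d\Lambda/S$, $I_j=(\int d\mu/a_j)^{-1}$ and $I=\sum_jI_j$. The efficient influence function at $P$ is $\psi_k$, with $k_j=p_jh$ in $\mathcal M_{\rm curve}$ and $k_j=(I_j/I)h$ in $\mathcal M_{\rm area}$. The variance bounds are*
$$
V_{\rm curve}=V_*+E\Big(q^2\int\frac{d\mu}{a}\Big),\qquad
V_{\rm area}=V_*+E\Big(\frac{q^2}{I}\Big).
$$

The first bound is the RMST version of Theorem 3.3 in Liu et al. (2025). The second is the inverse-variance bound for a shared conditional functional (compare Li et al., 2023; Xu et al., 2026). We claim no novelty for either and verify them in Appendix A.1.

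### 3.2 The Largest Gain from Equal Curves

Put $\rho=\gamma^{1/K}$ and $L=\log(1/\gamma)$, and define
$$
\beta_+=\frac{K}{\sum_{i=0}^{K-1}\rho^i},\qquad
\beta_-=\frac{K}{\sum_{i=0}^{K-1}\rho^{-i}},\qquad
e_K(\gamma)=\beta_+\beta_-=\left\{\frac{K\sinh(L/(2K))}{\sinh(L/2)}\right\}^2 .
$$

**Theorem 1.** *At every $P\in\mathcal M_{\rm curve}$,*
$$
e_K(\gamma)\le\frac{V_{\rm curve}}{V_{\rm area}}\le1 .
$$
*For every $K$ and $\gamma$, the lower bound is the infimum over such laws, even without covariates. In particular,*
$$
e_2(\gamma)=\frac{4\sqrt\gamma}{(1+\sqrt\gamma)^2},\qquad
e_K(\gamma)\downarrow e_\infty(\gamma)=\frac{\gamma\log^2(1/\gamma)}{(1-\gamma)^2}\quad\text{as }K\to\infty.
$$

The constant does not depend on the source sizes, the covariate shift, or the survival curve. It also limits the gain at $P$ from any intermediate assumption, such as equal areas together with equal curves on a time window.

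The main step is the following inequality.

**Lemma 2.** *Let $\nu$ be a nonzero finite measure on an interval. Let $b_j=n_jH_j$, where $n_j>0$ and $H_j$ is nonincreasing with values in $[\gamma,1]$. Then*
$$
\sum_{j=1}^K\Big(\int\frac{d\nu}{b_j}\Big)^{-1}\ \ge\ e_K(\gamma)\Big(\int\frac{d\nu}{b_1+\cdots+b_K}\Big)^{-1}.
$$

Both results are proved in Appendix A.2. Since $\nu$ is arbitrary, the variance inequality also applies to survival at a fixed time $t_0$: replace $m_j$ by $S_j(t_0)$ and $h_j(u)$ by $S_j(t_0)\mathbf 1(u\le t_0)$. Without covariates, it bounds the loss from taking an inverse-variance average of $K$ Kaplan–Meier estimates instead of pooling the patients.

The influence function proposed by Gao et al. (2024, Theorem 2) also belongs to our family. Their variance ratio $r(t,X)$, read conditionally on $X$, equals one under equal curves. Rewriting their augmented censoring weights as event martingales (Robins and Rotnitzky, 1992) gives $\psi_k$ with $K=2$ and $k_j=\pi_jh/(\pi_1+\pi_2)$. Call its variance $V_{\rm acw}$, and let $V_{\rm trial}$ correspond to $k=(h,0)$.

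**Proposition 1.** *For $K=2$ and $P\in\mathcal M_{\rm curve}$, we have $V_{\rm area}\le\min(V_{\rm acw},V_{\rm trial})$. Over these laws,*
$$
\inf\frac{V_{\rm curve}}{V_{\rm acw}}=\frac{4\gamma}{(1+\gamma)^2}.
$$
*If $\gamma\ge1/2$, then $V_{\rm acw}\le V_{\rm trial}$ always. If $\gamma<1/2$, then $\sup V_{\rm acw}/V_{\rm trial}=1/\{4\gamma(1-\gamma)\}>1$.*

The efficiency and variance-reduction statements of Gao et al. therefore require restrictions on censoring. The area-efficient weights are always at least as precise, and their validity needs only the condition that is screened. The proof is in Appendix A.3.

### 3.3 The Largest Bias from Pooling Hazards

We now allow the curves to differ. The observed hazard among all controls, given $X$, is
$$
\bar\lambda=\frac{\sum_ja_jS_j\lambda_j}{\sum_ja_jS_j}.
$$
Put $\bar S(t)=\exp(-\int_0^t\bar\lambda\,du)$ and $\bar F=1-\bar S$. Nonparametric hazard pooling targets
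$$
\theta_{\rm pool}=E\Big\{q\Big(m_*-\int\bar S\,dt\Big)\Big\}.
$$
Without covariates, $\bar S$ is the limit of the pooled Kaplan–Meier curve. We measure bias relative to $\ell=E\{q(\tau-m_1)\}$, the restricted mean time lost under control in the trial population.

**Theorem 2.**

*(a) With no comparability assumption, for almost every $x$ and all $t\le\tau$,*
$$
\sum_j\Big\{\inf_{u\le\tau}p_j(u)\Big\}F_j(t)\ \le\ \bar F(t)\ \le\ \sum_j\Big\{\sup_{u\le\tau}p_j(u)\Big\}F_j(t).
$$

*(b) On $\mathcal M_{\rm area}$,*
$$
\beta_--1\ \le\ \frac{\theta_{\rm pool}-\theta}{\ell}\ \le\ \beta_+-1,
$$
*and both bounds are sharp.*

*(c) The upper bound in (b) also holds on $\mathcal M_{\rm ord}$, and is sharp there.*

These bounds hold for drift of any size. The coefficients in (a) depend only on source membership and censoring. The proof is in Appendix A.4.

For one external source, put $d=(1-\sqrt\gamma)/(1+\sqrt\gamma)$. Then
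$$
\beta_\pm=1\pm d,\qquad e_2=1-d^2.
$$
Hence **the largest proportional saving in variance is the square of the largest relative bias** among laws whose conditional RMSTs agree exactly.

### 3.4 Optimal Borrowing under One-Sided Drift

One might expect external controls with better survival to make a superiority analysis conservative. Theorem 2(c) shows that this can fail for hazard pooling. We now find the most powerful way to retain that protection.

At $P\in\mathcal M_{\rm curve}$, let $k^{\rm ord}$ minimize $Q_x(k)$ subject to
$$
k_2,\ldots,k_K\text{ nonnegative and nonincreasing},\qquad k_1=h-\sum_{j\ge2}k_j. \tag{3}
$$
Let $V_{\rm ord}$ be the resulting variance in (2). The area weights satisfy (3), so
$$
V_{\rm curve}\le V_{\rm ord}\le V_{\rm area}\le V_{\rm curve}/e_K(\gamma).
$$
The first inequality is an equality exactly when every $p_jh$, $j\ge2$, is nonincreasing up to null sets.

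For $K=2$, completing the square shows that $k_2^{\rm ord}$ is the decreasing isotonic regression of $p_2h$ with weight $(a_1^{-1}+a_2^{-1})\,d\Lambda/S$. It can be computed by standard methods (Robertson et al., 1988).

Suppose $\theta(P)=0$. Call a test *locally valid at level $\alpha$* if its rejection probability at $\epsilon=N^{-1/2}$ has upper limit at most $\alpha$, along every path that lies in $\mathcal M_{\rm ord}\cap\{\theta\le0\}$ for small $\epsilon>0$. Write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.** *Along any path in $\mathcal M_{\rm curve}$ with derivative $\dot\theta=\delta>0$, the asymptotic power of a locally valid test at $\epsilon=N^{-1/2}$ is at most*
$$
\Phi\big(\delta/\sqrt{V_{\rm ord}}-z_\alpha\big).
$$

Consequently, whenever $V_{\rm ord}>V_{\rm curve}$, the Wald test based on any curve-efficient estimator fails to be locally valid. The proof is in Appendix A.5.

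### 3.5 Estimators Attaining the Bounds

Let $\widehat\theta_{\rm trial}$ be a trial-only augmented estimator, and let $N_t=\sum_iR_i$.

**Algorithm 1.**

1. Randomly split the sample in half. For each half, estimate $\pi_j,S_j,G_j$ on the other half. Hats denote the resulting plug-in quantities.
2. For each subject, compute
$$
\widehat U_j(t)=\widehat S_j(t)\Big\{1-\int_0^t\frac{d\widehat M_j}{\widehat a_j\widehat S_j}\Big\},\qquad
\widehat Z_j=\frac{\widehat U_1-\widehat U_j}{\widehat S_1}.
$$
3. For the *area version*, set $\widehat I_j=\{\int\widehat h_j^2\,d\widehat\Lambda_j/(\widehat a_j\widehat S_j)\}^{-1}$ and $\widehat k_j=\widehat h_1\widehat I_j/\sum_l\widehat I_l$. For the *ordered version*, solve (3) using $\widehat S_1$ and $\widehat a_j$.
4. Return
$$
\widehat\theta=\widehat\theta_{\rm trial}+\frac1{N_t}\sum_{i=1}^N\widehat D_i,\qquad
\widehat D=\widehat\pi_R\sum_{j\ge2}\int\widehat k_j\,d\widehat Z_j.
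$$

In the area version, each integral in Step 4 is a multiple of $\int(\widehat U_1-\widehat U_j)\,dt$. This is the drift pseudo-outcome of Gao et al. (2024), used here as a control variate. Write $\mathbb P_N$ for the sample mean.

**Assumption 3 (Nuisance estimation).**

(i) The curves $\widehat S_j$ and $\widehat G_j$ are nonincreasing, and $\widehat S_j$ is continuous with $\widehat S_j(0)=1$. These curves and $\widehat\pi_j$ take values in $[c',1]$ for a fixed $c'>0$.

(ii) Let $\zeta(x)$ be the largest absolute error in these estimates, over groups and times. Then $\|\zeta\|_{L_2}=o_P(1)$.

(iii) For each control source, $E_X\sup_t|\mathrm{Rem}_j(t)|=o_P(N^{-1/2})$, where
$$
\mathrm{Rem}_j(t)=\widehat S_j(t)\int_0^t\frac{S_j}{\widehat S_j}\Big(\frac{a_j}{\widehat a_j}-1\Big)\,d(\widehat\Lambda_j-\Lambda_j).
$$

(iv) The estimator $\widehat\theta_{\rm trial}$ is asymptotically linear with influence function $\psi_{\rm trial}=\psi_*+q\int h_1\,dM_1/(a_1S_1)$. Its estimated influence values satisfy $\mathbb P_N(\widehat\psi_{\rm trial}-\psi_{\rm trial})^2=o_P(1)$.

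These are consistency and product-rate conditions of the usual kind; see Westling et al. (2024). Let $\widehat V$ be the sample variance of $\widehat\psi_{\rm trial}+(N/N_t)\widehat D$.

**Theorem 4.** *Suppose Assumption 3 holds.*

*(a) For the area version, $\sqrt{N/\widehat V}(\widehat\theta-\theta)$ converges to a standard normal law at every $P\in\mathcal M_{\rm area}$. On $\mathcal M_{\rm curve}$, the asymptotic variance is $V_{\rm area}$.*

*(b) For the ordered version, the lower confidence limit $\widehat\theta-z_\alpha\sqrt{\widehat V/N}$ has asymptotic coverage at least $1-\alpha$ at every $P\in\mathcal M_{\rm ord}$. In the setting of Theorem 3, rejecting when this limit is positive is locally valid and attains the power bound.*

The proof is in Appendix A.6.

## 4 Numerical Illustration

Table 1 evaluates the sharp constants. All numbers in this section come from closed formulas.

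**Table 1.** Worst-case efficiency relative to hazard pooling, and the range of pooling bias under equal areas as a percentage of $\ell$.

| $\gamma$ | Area weights, $K=2$ | Area weights, any $K$ | Proportional weights (Prop. 1) | Bias, $K=2$ | Bias, any $K$ |
|---|---|---|---|---|---|
| 0.80 | 0.997 | 0.996 | 0.988 | ±5.6 | −10.7 to 11.6 |
| 0.50 | 0.971 | 0.961 | 0.889 | ±17.2 | −30.7 to 38.6 |
| 0.25 | 0.889 | 0.854 | 0.640 | ±33.3 | −53.8 to 84.8 |
| 0.10 | 0.730 | 0.655 | 0.331 | ±51.9 | −74.4 to 155.8 |

For a concrete design, take $\tau=1$, no covariates, and two control groups of equal size. Half of the remaining trial controls are censored at time $1/2$, and the external controls are uncensored. Then $p_2$ rises from $1/2$ to $2/3$. Give the trial controls a constant event density $\epsilon$, and let $\epsilon\downarrow0$.

- **Equal curves.** The normalized measure $\mu$ gives masses $7/8$ and $1/8$ to the two halves of follow-up. The control contributions to $V_{\rm curve}$ and $V_{\rm area}$ are proportional to $25/48$ and $9/17$. Pooling saves 1.6% of this part of the variance.
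- **Equal areas.** Give the external controls density zero in the first half and $4\epsilon$ in the second, a limiting case of Assumption 1. The RMSTs agree, but pooling multiplies the time lost by $\frac34\cdot\frac12+\frac14\cdot\frac13+\frac23=\frac98$. The bias is 12.5%.

## 5 Discussion

Under moderate differential censoring, equal conditional RMSTs provide nearly all the precision available from equal curves. An analysis that screens on RMST can therefore use the area weights at a small and known cost. If stochastic ordering is more credible than equality, the monotone weights give the best local power compatible with it.

The constants are worst cases. The extreme biases are approached with rare events whose timing differs strongly across sources. The efficiency comparison is made at laws with equal curves, where both models are correct.

The results also require follow-up to $\tau$ in every source. If an external study ends earlier, its RMST is not identified, and an assumption about its curve can be much more valuable. We have not treated censoring that depends on post-baseline covariates, where the reduction to monotone functions of time alone is unavailable.

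## Appendix A. Proofs

### A.1 Proof of Lemma 1

Integrals against $M_j$ have mean zero given $(X,J)$, are orthogonal across groups, and satisfy
$$
E\Big(\int f\,dM_j\int g\,dM_j\,\Big|\,X\Big)=\int fg\,a_jS_j\,d\Lambda_j.
$$
This proves (2). Censoring scores are orthogonal to every $\psi_k$, so varying the censoring laws does not change the bounds.

Along (1), Fubini's theorem gives the exact identity $m_{j,\epsilon}=m_j-\epsilon\int h_jg_j\,d\Lambda_j$. For small $\epsilon>0$, a path through $P\in\mathcal M_{\rm curve}$ therefore lies

- in $\mathcal M_{\rm curve}$ exactly when $g_j=g_1$ almost everywhere;
- in $\mathcal M_{\rm area}$ exactly when $\int h(g_j-g_1)\,d\Lambda=0$;
- in $\mathcal M_{\rm ord}$ exactly when $\int_0^t(g_j-g_1)\,d\Lambda\le0$ for all $t\le\tau$.

Each condition is required for all $j\ge2$ and almost every $x$. Differentiating $\theta$ gives $\dot\theta=E(\psi_*\sigma)+E(q\int hg_1\,d\Lambda)$. Hence
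$$
E(\psi_k\sigma)-\dot\theta=E\Big\{q\sum_{j\ge2}\int k_j(g_j-g_1)\,d\Lambda\Big\}. \tag{4}
$$
Thus every $\psi_k$ is a gradient in $\mathcal M_{\rm curve}$. It is a gradient in $\mathcal M_{\rm area}$ if each $k_j/h$ is constant in time.

The function $\psi_k$ is itself the score of a path, with control components
$$
g_j=\frac{qk_j}{a_jS}. \tag{5}
$$
For $k_j=p_jh$, these are equal. For $k_j=(I_j/I)h$, they satisfy $\int hg_j\,d\Lambda=q/I$ for every $j$. Each proposed gradient therefore belongs to its tangent space and is efficient. Substitution into (2) gives the variances. ∎

### A.2 Proofs of Lemma 2 and Theorem 1

We use the elementary identity
$$
\min_{\sum_jw_j=1}\sum_j\frac{w_j^2}{v_j}=\frac1{\sum_jv_j},\qquad v_j>0. \tag{6}
$$

**Reduction to step functions.** The inequality in Lemma 2 is unchanged by rescaling $\nu$. After normalizing $\nu$ and composing each $H_j$ with its quantile function, we may take $\nu$ to be Lebesgue measure on $(0,1)$.

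Put $\Gamma=1/\gamma$, $B_j=(\int_0^1du/b_j)^{-1}$ and $f_j=B_j/b_j$. Each $f_j$ is a probability density, and we must show that
$$
\Big(\sum_jB_j\Big)\int_0^1\Big(\sum_j\frac{B_j}{f_j(u)}\Big)^{-1}du\ \ge\ e_K(\gamma). \tag{7}
$$

For $t\in[0,1]$, define the probability density
$$
f^{(t)}(u)=\frac{1+(\Gamma-1)\mathbf 1(u>t)}{v(t)},\qquad v(t)=1+(\Gamma-1)(1-t).
$$
The function $(1/H_j-1)/(\Gamma-1)$ is nondecreasing with values in $[0,1]$. It agrees almost everywhere with the distribution function of a probability measure $\omega_j$ on $[0,1]$. Consequently,
$$
1/H_j=\int v(t)f^{(t)}\,\omega_j(dt)\quad\text{almost everywhere}.
$$
Normalizing shows that $f_j$ is a probability mixture of the densities $f^{(t)}$.

By (6), the integrand in (7) is a minimum of linear functions of $(f_1(u),\ldots,f_K(u))$, so it is concave. Apply Jensen's inequality under the product of the mixing measures, keeping the $B_j$ fixed. It then suffices to prove (7) for $f_j=f^{(t_j)}$. Relabel so that $t_1\le\cdots\le t_K$.

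**The inequality for step functions.** Put $v_j=v(t_j)$, $z_j=B_jv_j$, and
$$
y_j=\gamma\sum_{i\le j}z_i+\sum_{i>j}z_i,\qquad j=0,\ldots,K. \tag{8}
$$
Then $y_{j-1}-y_j=(1-\gamma)z_j$ and $y_K=\gamma y_0$. In particular,
$$
\sum_jB_j=\frac1{1-\gamma}\sum_j\frac{y_{j-1}-y_j}{v_j}.
$$

With $t_0=0$ and $t_{K+1}=1$, the sum $\sum_iB_i/f_i$ equals $y_j$ on $(t_j,t_{j+1})$. The integral in (7) is therefore
$$
\frac1{y_0}+\sum_j(1-t_j)\Big(\frac1{y_j}-\frac1{y_{j-1}}\Big)
=\frac1{\Gamma-1}\sum_jv_j\Big(\frac1{y_j}-\frac1{y_{j-1}}\Big).
$$
The equality uses $\sum_j(y_j^{-1}-y_{j-1}^{-1})=(\Gamma-1)/y_0$.

Let $L_j=\log(y_{j-1}/y_j)$, so that $L_j>0$ and $\sum_jL_j=L$. By Cauchy–Schwarz, the left side of (7) is at least
$$
\frac{1}{(1-\gamma)(\Gamma-1)}\Big(\sum_j\frac{y_{j-1}-y_j}{\sqrt{y_{j-1}y_j}}\Big)^2
=\left\{\frac{\sum_j\sinh(L_j/2)}{\sinh(L/2)}\right\}^2.
$$
Convexity of $\sinh$ on $[0,\infty)$ bounds this below by $e_K(\gamma)$. This proves Lemma 2.

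**The variance bounds.** For each $x$, apply Lemma 2 with $d\nu=d\mu/G_\circ$ and $b_j=\pi_jH_j$. It gives $\int d\mu/a\ge e_K/I$. Multiply by $q^2$ and take expectations. Since $V_*\ge0$ and $e_K\le1$, we obtain $V_{\rm curve}\ge e_KV_{\rm area}$.

By (6), $k_j=p_jh$ minimizes $Q_x$, so $V_{\rm curve}\le V_{\rm area}$. Finally, $K\sinh(L/(2K))$ decreases to $L/2$, which gives $e_\infty$.

**The staircase design.** Take no covariates and control probabilities $\pi_j\propto\rho^{j-1}$. Choose $0=t_0<t_1<\cdots<t_K<t_{K+1}=\tau$. Let $G_j=1$ on $[0,t_j]$ and $G_j=\gamma$ on $(t_j,\tau]$.

On $A_i=(t_i,t_{i+1})$, the quantities $a_j$ are proportional to $\rho^{j-1}$ for $j>i$ and to $\rho^{K+j-1}$ for $j\le i$. Hence $(p_1,\ldots,p_K)$ is a cyclic shift of
$$
\frac{\beta_+}{K}(1,\rho,\ldots,\rho^{K-1}).
$$
Each $p_j$ takes each of these values once on $A_0,\ldots,A_{K-1}$. In particular,
$$
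p_j=\beta_+/K\ \text{ on }A_{j-1},\qquad p_j=\beta_-/K\ \text{ on }A_j. \tag{9}
$$

**Sharpness.** Choose a bounded $f\ge0$ such that the measure $(\tau-u)^2f(u)\,du/a(u)$ gives mass $1/K$ to each of $A_0,\ldots,A_{K-1}$ and none to $A_K$. Give all control sources the event density $\epsilon(f+\eta)$ on $[0,\tau]$. Let $\epsilon\downarrow0$ and then $\eta\downarrow0$. The density of $\mu/\epsilon$ converges uniformly to $(\tau-u)^2f(u)$. Therefore
$$
\frac1\epsilon\int\frac{d\mu}{a}\to1,\qquad
\frac1\epsilon\int\frac{d\mu}{a_j}\to\frac1{\beta_+}\sum_{i=0}^{K-1}\rho^{-i}=\frac K{e_K}.
$$
It follows that $I\int d\mu/a\to e_K$. Give the treated arm event density $\epsilon^2$ and no censoring. Then $V_*=O(\epsilon^2)$ is negligible, and $V_{\rm curve}/V_{\rm area}\to e_K$. ∎

### A.3 Proof of Proposition 1

By (6), the area weights minimize (2) among choices with $k_j/h$ constant in time. This proves the first assertion.

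Put $n_j=\pi_j/(\pi_1+\pi_2)$. Up to a common positive factor, the integrands of $Q_x$ for the proportional, curve-efficient and trial-only weights are, respectively,
$$
\frac{n_1}{H_1}+\frac{n_2}{H_2},\qquad \frac1{n_1H_1+n_2H_2},\qquad \frac1{n_1H_1}.
$$
Kantorovich's inequality bounds the ratio of the first to the second:
$$
1+n_1n_2\Big(\frac{H_1}{H_2}+\frac{H_2}{H_1}-2\Big)\le\frac{(1+\gamma)^2}{4\gamma}.
$$
The ratio of the first to the third is at most $n_1^2+n_1(1-n_1)/\gamma$. This is at most one if $\gamma\ge1/2$. Otherwise, its maximum is $1/\{4\gamma(1-\gamma)\}$, at $n_1=1/\{2(1-\gamma)\}$. Integrating and adding $V_*$ preserves these upper bounds.

For sharpness, take no covariates, leave the trial uncensored, and let $G_2$ drop to $\gamma$ at a time tending to zero. Let the treated event density tend to zero. Use $n_1=1/2$ for the first ratio and $n_1=1/\{2(1-\gamma)\}$ for the second. By dominated convergence, the drop may also be made continuous. ∎

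### A.4 Proof of Theorem 2

**Part (a).** Write $p_j^+=\sup_up_j(u)$ and $p_j^-=\inf_up_j(u)$. The definition of $\bar\lambda$ gives, almost everywhere,
$$
\bar F'=\Omega\sum_jp_jF_j',\qquad \Omega=\frac{1-\bar F}{1-\sum_jp_jF_j}. \tag{10}
$$
Let $W=\bar F-\sum_jp_j^+F_j$. Wherever $W>0$, we have $\bar F>\sum_jp_jF_j$, so $\Omega<1$ and $W'\le0$. Since $W$ is absolutely continuous and $W(0)=0$, it never becomes positive.

Similarly, wherever $\sum_jp_j^-F_j-\bar F$ is positive, we have $\Omega>1$, and its derivative is nonpositive. This gives the lower bound.

**Bounds on the coefficients.** The factor $G_\circ$ cancels from $p_j$, so $p_j=b_j/\sum_ib_i$ with $b_j=\pi_jH_j$. Choose any times $u_1,\ldots,u_K$, and relabel the sources so that these are nondecreasing. Put $z_j=b_j(u_j)$ and define $y_j$ by (8). Assumption 2 gives
$$
\gamma z_i\le b_i(u_j)\le z_i\quad(i<j),\qquad z_i\le b_i(u_j)\le z_i/\gamma\quad(i>j).
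$$
Thus $y_{j-1}\le\sum_ib_i(u_j)\le y_j/\gamma$. Using $z_j=(y_{j-1}-y_j)/(1-\gamma)$, we obtain
$$
\frac{\gamma}{1-\gamma}\sum_j\Big(\frac{y_{j-1}}{y_j}-1\Big)\le\sum_jp_j(u_j)\le\frac1{1-\gamma}\sum_j\Big(1-\frac{y_j}{y_{j-1}}\Big).
$$
The ratios $y_j/y_{j-1}$ have product $\gamma$. By the arithmetic–geometric mean inequality, the left side is at least $\gamma K(\rho^{-1}-1)/(1-\gamma)=\beta_-$. The right side is at most $K(1-\rho)/(1-\gamma)=\beta_+$. Since the times were arbitrary,
$$
\sum_jp_j^-\ge\beta_-,\qquad \sum_jp_j^+\le\beta_+.
$$

Now $\theta_{\rm pool}-\theta=E(q\int\bar F\,dt)-\ell$. The integral $\int F_j\,dt$ equals $\int F_1\,dt$ on $\mathcal M_{\rm area}$ and is no larger on $\mathcal M_{\rm ord}$. Integrating (a) proves the inequalities in (b) and (c).

**Sharpness.** Use the staircase design, with event densities $\epsilon(f_j+\eta)$ for bounded $f_j\ge0$. In (10), $\Omega=1+O(\epsilon)$ uniformly. As $\epsilon\downarrow0$ and then $\eta\downarrow0$,
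$$
1+\frac{\theta_{\rm pool}-\theta}{\ell}\longrightarrow
\frac{\sum_j\int(\tau-u)p_j(u)f_j(u)\,du}{\int(\tau-u)f_1(u)\,du}. \tag{11}
$$

For (b), require $\int(\tau-u)f_j\,du=1$ for every $j$. The areas then agree exactly for all admissible $\epsilon,\eta$. By (9), the limit is $\beta_+$ if each $f_j$ is supported on $A_{j-1}$, and $\beta_-$ if each is supported on $A_j$.

For (c), take $f_j$ to be a probability density on $A_{j-1}$. Then $F_j\le F_1$ at all times. The limit (11) is at least $\beta_+(\tau-t_K)/\tau$, which tends to $\beta_+$ as $t_K\downarrow0$. ∎

### A.5 Proof of Theorem 3

As a function of $(k_2,\ldots,k_K)$, $Q_x$ is a continuous, strongly convex quadratic on $L_2[0,\tau]^{K-1}$. The constraints form a closed convex cone. The minimizer therefore exists and is unique. It depends continuously on the coefficients, so it is measurable in $x$. We use its left-continuous version.

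Truncating $k_2,\ldots,k_K$ at $\tau$ preserves feasibility. Wherever truncation has an effect, their sum remains at least $\tau\ge h$, so no square in $Q_x$ increases. Thus $0\le k_j^{\rm ord}\le\tau$ for $j\ge2$.

Write $k=k^{\rm ord}$, $\psi=\psi_k$ and $r_j=(k_j/a_j-k_1/a_1)/S$. We may add a positive multiple of $\mathbf 1_{[0,t]}$ to $k_j$, or rescale $k_j$. The first-order conditions give
$$
\int_0^tr_j\,d\Lambda\ge0\quad(t\le\tau),\qquad \int k_jr_j\,d\Lambda=0. \tag{12}
$$
By (5), the path with score $\psi$ has $g_j-g_1=qr_j$. By (4) and the equality in (12), its derivative is $\dot\theta=E\psi^2=V_{\rm ord}$.

Let $\sigma$ be the score of the alternative in the theorem. For $\delta'>\delta$, consider the path with score
$$
\sigma'=\sigma-\delta'\psi/V_{\rm ord}.
$$
The inequality in (12) places it in $\mathcal M_{\rm ord}$. Its derivative is $\delta-\delta'<0$, so it satisfies the null for small $\epsilon>0$.

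Both paths have smooth, bounded likelihood ratios and are jointly locally asymptotically normal. Under the null sequence, the log likelihood ratio of the alternative to the null converges to a normal law with mean $-v/2$ and variance
$$
v=E(\sigma-\sigma')^2=\delta'^2/V_{\rm ord}.
$$
The Neyman–Pearson lemma bounds the asymptotic power by $\Phi(\sqrt v-z_\alpha)$. Let $\delta'\downarrow\delta$. ∎

### A.6 Proof of Theorem 4

Let $U_j,Z_j,k_j,D$ be the quantities in Algorithm 1 computed from the true nuisance functions. Outside $\mathcal M_{\rm curve}$, define $Q_x$ using $S_1$. Expectations below condition on the training half, and $\lesssim$ hides constants independent of $N$ and $x$.

In both versions, $\widehat k_j$ is nonincreasing with values in $[0,\tau]$ for $j\ge2$. Write $\widehat k_j(u)=\widehat\kappa_j([u,\tau])$ for a nonnegative measure of mass at most $\tau$. Since $\widehat Z_j(0)=0$, Fubini's theorem gives
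$$
\int\widehat k_j\,d\widehat Z_j=\int\widehat Z_j\,d\widehat\kappa_j. \tag{13}
$$

**Consistency of the correction.** If $\varphi$ has uniformly bounded supremum norm and variation, integration by parts gives $\sup_t|\int_0^t\varphi\,d(\widehat\Lambda_j-\Lambda_j)|\lesssim\zeta$. Taking $\varphi=1/(a_jS_j)$ yields $\sup_t|\widehat Z_j-Z_j|\lesssim\zeta$.

The same argument gives $|\widehat Q_x-Q_x|\lesssim\zeta$, uniformly over nonincreasing $k_2,\ldots,k_K$ with values in $[0,\tau]$. Strong convexity and the minimizing property of $\widehat k$ then imply
$$
\sum_{j\ge2}\int(\widehat k_j-k_j)^2du\lesssim\zeta
$$
for the ordered version. For the area version, this follows from $|\widehat I_j^{-1}-I_j^{-1}|\lesssim\zeta$, since the $I_j$ are bounded above and away from zero.

The measure $dZ_j$ consists of a bounded density and at most one bounded jump, located at an observed event time. That time has a bounded conditional subdensity. Hence
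$$
E\Big[\Big\{\int(\widehat k_j-k_j)\,dZ_j\Big\}^2\,\Big|\,X\Big]\lesssim\int(\widehat k_j-k_j)^2du.
$$
Together with (13), these bounds give $\|\widehat D-D\|_{L_2}=o_P(1)$.

**Expansion.** The identity $S_j(t)/\widehat S_j(t)-1=\int_0^t(S_j/\widehat S_j)\,d(\widehat\Lambda_j-\Lambda_j)$ gives
$$
E\{\widehat U_j(t)\mid X\}=S_j(t)+\mathrm{Rem}_j(t).
$$
By (13) and Assumption 3(iii), $E\widehat D=b_N+o_P(N^{-1/2})$, where
$$
b_N=E\Big\{\widehat\pi_R\sum_{j\ge2}\int\frac{S_1-S_j}{\widehat S_1}\,d\widehat\kappa_j\Big\}.
$$
Apply Chebyshev's inequality to the centered average of $\widehat D-D$ on each half. With $\bar b_N$ the average of $b_N$ weighted by fold size, we obtain
$$
\widehat\theta-\theta=\mathbb P_N\psi+\frac N{N_t}\bar b_N+o_P(N^{-1/2}),\qquad
\psi=\psi_{\rm trial}+\frac{D-ED}{P(R=1)}. \tag{14}
$$
The same consistency statements give $\widehat V\to E\psi^2$ in probability. This limit is positive because the treated-arm martingale is orthogonal to all other terms.

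For the area version, $d\widehat\kappa_j/\widehat S_1$ is a multiple of $dt$, so $\bar b_N=0$ on $\mathcal M_{\rm area}$. For the ordered version, $\bar b_N\le0$ on $\mathcal M_{\rm ord}$. The central limit theorem gives the normal limit in (a) and the coverage in (b).

**Attainment.** On $\mathcal M_{\rm curve}$, we have $\bar b_N=ED=0$ and
$$
dZ_j=\frac{dM_j}{a_jS}-\frac{dM_1}{a_1S}.
$$
Thus $\psi=\psi_k$ in (14), with variance $V_{\rm area}$ or $V_{\rm ord}$ according to the version.

Finally, take the ordered version with $\theta(P)=0$. By Le Cam's third lemma, along a path with score $\sigma$, the statistic $\sqrt N\widehat\theta$ is asymptotically normal with mean $E(\psi_k\sigma)$ and variance $V_{\rm ord}$. On an ordered path,
$$
\int k_j(g_j-g_1)\,d\Lambda=\int\Big\{\int_0^t(g_j-g_1)\,d\Lambda\Big\}\kappa_j(dt)\le0,
$$
where $\kappa_j([u,\tau])=k_j(u)$. Equation (4) gives $E(\psi_k\sigma)\le\dot\theta$, which proves local validity. On a path in $\mathcal M_{\rm curve}$, equality holds, and the power converges to $\Phi(\delta/\sqrt{V_{\rm ord}}-z_\alpha)$. ∎
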